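# Bayes error in high-dimensional perceptrons beyond Gaussian data: a fourth-moment theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayes-optimal learning of a random one-layer teacher from $n$ samples in dimension $d$, with $n/d\to\alpha$. The replica formulas for this problem are known to be exact for inputs with independent entries. We show that independence can be replaced by one moment condition. First, for whitened inputs on the unit sphere, the Gaussian formulas hold for all centered iid teachers and all admissible channels if and only if $d\,\mathbb E(x\cdot x')^4\to0$, where $x,x'$ are independent inputs. This condition says that a typical sample has no near-duplicate. Second, for anisotropic inputs and structured teachers, the same condition yields an exact variational formula for the mutual information. Third, we deduce the Bayes-optimal generalization error. No log-concavity is assumed, so first-order transitions and hard phases are covered.

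## 1 Introduction

The learning curves of the teacher-student perceptron can be computed exactly when the inputs are Gaussian [2, 3, 4]. Aubin, Krzakala, Lu and Zdeborová [1] used the Bayes-optimal curve as a benchmark for convex optimization. They found that tuned logistic regression nearly meets it for a sign teacher and misses it badly for a rectangle door teacher. They also remarked that such conclusions would carry more weight on realistic data.

This first requires knowing the benchmark when the coordinates of an input are dependent. We compute it, and we determine exactly which whitened input laws reproduce the Gaussian theory.

**Data model —** The teacher $w\in\mathbb R^d$ is random. The inputs $x_\mu$ are iid, independent of $w$, and scaled to have norm of order one. The labels are
$$y_\mu\sim P_{\rm out}(\cdot\mid x_\mu\cdot w),\qquad D_n=(x_\mu,y_\mu)_{\mu\le n},\qquad n/d\to\alpha\in(0,\infty).$$
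The channel does not depend on $d$. We call it *admissible* in either of two cases:

- The label set $\mathcal Y$ is finite and each $P_{\rm out}(y|\cdot)$ is continuous almost everywhere.
- $y=\varphi(z)+\sigma\xi$, with $\varphi$ Lipschitz, $\sigma>0$ and $\xi\sim\mathcal N(0,1)$.

This includes sign, door and logistic teachers, label flips, linear regression and noisy phase retrieval. We write
$$\Sigma=\mathbb E\,xx^\top,\qquad \Delta_d=d\,\mathbb E(x\cdot x')^4 .$$

**Bayes-optimal estimation —** The learner knows the prior and the channel. We study the mutual information $I(w;D_n)$, the predictive law $\hat p=\mathbb P(y=\cdot\mid x,D_n)$ at a fresh input, and the Bayes error $e_{\rm g}^{\rm bayes}=1-\mathbb E\max_y\hat p(y)$.

**Related works —** The closest result is that of Barbier et al. [4], who proved the replica formula for iid teachers and inputs with independent entries.

Universality theorems for dependent features [5, 6], including the Bayesian one for matrix sensing [7], rest on a central limit theorem for $x\cdot v$ that is uniform over a large set of weights $v$. This has to be verified for each feature model. The results of [8, 9] allow structured inputs but concern convex estimators. For Gaussian inputs, cavity fields are analyzed in [10] and, under log-concavity, in [11]. With a Gaussian teacher and a linear channel, the question reduces to the validity of the Marchenko–Pastur law [12, 13].

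Our proof borrows three ideas: weak Gaussian side information [4, 14], an adaptively chosen interpolation [15], and the second-derivative bounds available at contact points [16]. The new ingredient is a central limit theorem for cavity fields. It draws its Gaussianity from the side information instead of from the inputs.

**Main contributions —** In Sec. 2 we give a formula for the mutual information that assumes only boundedness and $\Delta_d\to0$ of the inputs. For whitened inputs and iid teachers it reduces to the formula of [4]. In Sec. 3 we obtain the generalization error, including the Bayes curve of [1] for anisotropic non-Gaussian data. In Sec. 4 we show that $\Delta_d\to0$ is necessary. The results are asymptotic and information-theoretic, and we make no claim about algorithms.

## 2 Main technical results

Throughout, $K\ge1$ is a constant independent of $d$.

**(H1) Inputs.** $|x|\le K$, $\Sigma\preceq (K/d)I$, and $\Delta_d\to0$.

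**(H2) Teacher.** One of the following holds.

- **(a)** The entries of $w$ are iid from a fixed law with mean $0$ and variance $1$, and $|x|=1$.
- **(b)** The following three conditions hold.
  - *Moments:* $\mathbb E\,ww^\top\preceq KI$ and $\mathbb E|w|^4\le Kd^2$.
  - *Gaussian teacher field:* $\mathbb E(x\cdot w)^2\to1$, and $\mathbb E_x|\mathbb E_we^{it\,x\cdot w}-e^{-t^2/2}|\to0$ for every $t$.
  - *Concentration:* for every $\delta>0$ there is $c>0$ such that $\mathbb P(|f(w)-\mathbb Ef(w)|\ge\delta\sqrt d)\le2e^{-cd}$ for all $1$-Lipschitz $f$ and all large $d$.

The concentration condition holds, for instance, for Lipschitz images of a Gaussian vector.

For $V\in[0,1]$, let $z=\omega+\sqrt V g$ with independent $\omega\sim\mathcal N(0,1-V)$ and $g\sim\mathcal N(0,1)$, and let $y\sim P_{\rm out}(\cdot|z)$. Define
$$\mathcal Z(y,\omega,V)=\mathbb E_gP_{\rm out}(y|\omega+\sqrt Vg),\qquad \iota(V)=I(z;y\mid\omega),\qquad \iota^*(J)=\sup_{V\in[0,1]}\{\iota(V)-JV/2\}.$$
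Set $\iota(V)=\iota(1)$ for $V>1$. For a matrix $B\succeq0$, a vector $\xi\sim\mathcal N(0,I)$ and a function $J$ of the input, put
$$\mathcal I(B)=I(w;B^{1/2}w+\xi),\qquad S_J=\mathbb E[J(x)\,xx^\top].$$

**Theorem 2.1 (Replica formula for general inputs).** *Under (H1) and (H2), for every admissible channel,*
$$I(w;D_n)=\inf_J\big\{\mathcal I(nS_J)+n\,\mathbb E\,\iota^*(J(x))\big\}+o(d),\tag{1}$$
*where the infimum is over bounded measurable functions $J\ge0$.*

Thus a labelled sample at $x$ is worth a Gaussian measurement of precision $J(x)$. The order parameter is a function because different regions of input space can be learned at different speeds.

**Corollary 2.2.** *Assume the hypotheses of Theorem 2.1.*

*(i) If $w\sim\mathcal N(0,I)$ and $|x|=1$, then*
$$I(w;D_n)=\min_{0\prec C\preceq I}\Big\{\tfrac12(\operatorname{Tr}C-d-\log\det C)+n\,\mathbb E\,\iota(x^\top Cx)\Big\}+o(d).\tag{2}$$

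*(ii) If $\sup_{\|M\|\le1}\operatorname{Var}(x^\top Mx)\to0$, then constant functions $J$ suffice in (1). The input law then enters only through $\Sigma$.*

For an iid teacher, let $i_0(r)=I(w_1;\sqrt r\,w_1+\xi_1)$ and $\kappa(V)=\sup_{r\ge0}\{i_0(r)-rV/2\}$.

**Theorem 2.3 (Fourth-moment theorem).** *Suppose $|x|=1$ and $\Sigma=I/d$, and fix $\alpha$. The following are equivalent.*

1. *$\Delta_d\to0$.*
2. *For every teacher as in (H2a) and every admissible channel,*
$$\frac1d I(w;D_n)\longrightarrow\min_{V\in[0,1]}\{\kappa(V)+\alpha\,\iota(V)\}.\tag{3}$$

The right side of (3) is the Gaussian-input formula of [4], with overlap $q=1-V$. For whitened inputs on the sphere and any $\delta>0$,
$$\delta^4d\,\mathbb P(|x\cdot x'|>\delta)\le\Delta_d\le\delta^2+d\,\mathbb P(|x\cdot x'|>\delta).$$
So $\Delta_d\to0$ says exactly that the expected number of training inputs with a fixed positive correlation to a test input, up to sign, tends to zero.

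Theorem 2.1 is proved in SM I–IV. Corollary 2.2 and the direct half of Theorem 2.3 are proved in SM V.

## 3 Generalization errors

A sequence of *near-minimizers* of (2) is one whose objective is within $o(d)$ of the minimum.

**Theorem 3.1 (Bayes-optimal prediction).** *Let $\mathcal Y$ be finite. Consider either of two situations.*

- *In Theorem 2.3, $\Delta_d\to0$ and (3) has a unique minimizer $V$.*
- *In Corollary 2.2(i), $x^\top Cx$ converges in law to the same random variable $V$ along every sequence of near-minimizers.*

*Then $\hat p$ converges in law to $\mathcal Z(\cdot,\sqrt{1-V}\,g,V)$, with $g\sim\mathcal N(0,1)$ independent of $V$. In particular,*
$$e_{\rm g}^{\rm bayes}\to1-\mathbb E\max_y\mathcal Z(y,\sqrt{1-V}\,g,V).$$

The minimum in (3) is concave in $\alpha$, and $\iota(V)$ is a supergradient for each minimizer $V$. By (4) below, $\iota$ is strictly increasing on $[0,1]$ unless $y$ is independent of $z$. Outside that trivial case, the minimizer is therefore unique for all but countably many $\alpha$.

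**Sign teacher —** For the main model of [1], no uniqueness hypothesis is needed.

**Corollary 3.2.** *Let $y=\operatorname{sign}(x\cdot w)$, $w\sim\mathcal N(0,I)$ and $|x|=1$, and assume (H1). Then (2) has a unique minimizer $C$, and for every $\alpha$,*
$$e_{\rm g}^{\rm bayes}=\frac1\pi\,\mathbb E\arccos\sqrt{1-x^\top Cx}+o(1).$$

For whitened inputs, Jensen's inequality gives $\mathbb E\,\iota(x^\top Cx)\ge d^{-1}\operatorname{Tr}\iota(C)$. The minimizer is then a multiple of the identity, and we recover the Bayes curve of [1]. Both results of this section are proved in SM VI.

**Teachers with phase transitions —** Theorem 3.1 also applies to the rectangle door teacher of [1] and to the perceptron with binary weights. For example, the discontinuous transition to perfect generalization of the latter, near $\alpha=1.25$ [2, 4], occurs at the same point for all whitened inputs with $\Delta_d\to0$.

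## 4 Leaving the Gaussian universality class

The following whitened inputs illustrate the range of Theorem 2.3.

- If the entries are uniform on $\pm d^{-1/2}$ and only four-wise independent, then $\Delta_d\le3/d$.
- If $x=u_1\otimes\dots\otimes u_p$ with independent uniform unit vectors $u_j\in\mathbb R^2$, then $d=2^p$ and $\Delta_d=(3/4)^p$. Here even quadratic forms in $x$ fail to concentrate.
- If $x$ is uniform on a union of $k$ mutually unbiased orthonormal bases, then $\Delta_d=1/k+O(1/d)$. The Gaussian theory holds if and only if $k\to\infty$, however slowly.

*Proof of necessity in Theorem 2.3.* Let $S=\sum_\mu x_\mu x_\mu^\top$, and let $\nu_d$ be its expected spectral law. The Golden–Thompson inequality, applied one sample at a time, gives
$$\int e^\lambda\,\nu_d(d\lambda)\le\big(1+(e-1)/d\big)^n=O(1).$$
So every subsequence has a further subsequence along which $\nu_d$ converges with all its moments.

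Take a Gaussian teacher and $y=z+\sigma\xi$. Then $I(w;D_n)/d=\frac12\int\log(1+\lambda/\sigma^2)\,\nu_d(d\lambda)$. As $\sigma$ varies, these integrals determine the law. If (3) holds, $\nu_d$ thus has the same limit as for uniform inputs on the sphere. Those inputs satisfy (3) by the direct half of the theorem, since they have $\Delta_d=3/(d+2)$.

Now expand $\mathbb E\operatorname{Tr}S^4$ according to which sample indices coincide. Each noncrossing pattern is evaluated using only $(xx^\top)^2=xx^\top$ and $\mathbb E\,xx^\top=I/d$, so it does not depend on the input law. The single crossing pattern contributes $n(n-1)\mathbb E(x\cdot x')^4$. The limiting fourth moments are equal, and hence $\Delta_d\to0$. ∎

# Supplementary material

Sec. I collects standard facts and reduces Theorem 2.1 to bounded teachers and smooth channels. Sec. II gives a concentration estimate. Sec. III proves the central limit theorem, and Sec. IV deduces Theorem 2.1. Secs. V and VI derive the explicit formulas and the generalization errors.

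## I Definitions and reductions

### I.1 Gaussian side information

For $B\succeq0$, let $Y_B=Bw+B^{1/2}\xi$ and $F_N(B)=I(w;D_N,Y_B)$, so that $F_0=\mathcal I$. Write $\langle\cdot\rangle$ for the average over a sample $v$ from the posterior given $(D_N,Y_B)$. Let $m$ and $C$ be the posterior mean and covariance, and let $\bar C=\mathbb EC$.

We use the matrix I-MMSE relations [17]:

- $F_N$ is concave and nondecreasing, with gradient $\bar C/2$.
- $\bar C\preceq\mathbb E\,ww^\top$, and $\bar C$ is nonincreasing in $B$.
- For bounded $w$, the second derivative of $F_N$ in direction $H$ is $-\frac12\mathbb E\operatorname{Tr}(HCHC)$.

We also use the following bound from [18]. For random vectors $X,X'\in\mathbb R^d$ and an absolute constant $c_0$,
$$|I(X;X+\xi)-I(X';X'+\xi)|\le c_0\big(\sqrt d+\|X\|_{L^2}+\|X'\|_{L^2}\big)\|X-X'\|_{L^2}.\tag{W}$$

Finally, the observations are independent given $w$. The information brought by one of them can therefore only decrease when others are added. We call this *diminishing returns*.

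### I.2 The scalar channel

Call a channel *regular* if $\mathcal Y$ is finite and each $P_{\rm out}(y|\cdot)$ is Lipschitz and bounded away from zero.

**Lemma I.1.** *For finite $\mathcal Y$ and $V\in(0,1)$,*
$$\iota'(V)=\frac12\,\mathbb E_\omega\sum_y\frac{(\partial_\omega\mathcal Z)^2}{\mathcal Z}(y,\omega,V),\tag{4}$$
*and $\iota'$ is nonincreasing. For a regular channel, $\iota$ is Lipschitz.*

*Proof.* Discard labels of probability zero, and let $W$ be a Brownian motion. Both $\mathcal Z(y,W_q,1-q)$ and $\partial_\omega\mathcal Z(y,W_q,1-q)$ are martingales in $q<1$. Up to an additive constant, $\iota(1-q)$ is the expected entropy of $\mathcal Z(\cdot,W_q,1-q)$. Itô's formula gives (4).

The function $(a,b)\mapsto a^2/b$ is convex, so the right side of (4) is nondecreasing in $q=1-V$. For a regular channel it is bounded. ∎

The approximations below show that every admissible $\iota$ is a uniform limit of regular ones. It is therefore continuous, concave and nondecreasing on $[0,\infty)$, with $\iota(0)=0$. By duality,
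$$\iota(V)=\inf_{J\ge0}\{JV/2+\iota^*(J)\}.\tag{5}$$
For a regular channel, put $J_{\max}=2\operatorname{Lip}(\iota)$. Then $\iota^*=0$ on $[J_{\max},\infty)$, so both (1) and (5) can be restricted to $J\le J_{\max}$.

### I.3 Reduction to regular channels and bounded teachers

**Teacher field in case (a).** By Cauchy–Schwarz,
$$\mathbb E\sum_ix_i^4=\Big\langle\sum_ie_i^{\otimes4},\mathbb E\,x^{\otimes4}\Big\rangle\le\sqrt{\Delta_d}\to0.$$
Lindeberg's theorem now gives the Gaussian teacher field condition of (b). In both cases, $z=x\cdot w$ converges to $\mathcal N(0,1)$ in quadratic Wasserstein distance.

We now make three approximations. Note that changing $\iota$ uniformly by $\delta$ changes the infimum in (1) by at most $n\delta$.

**Real labels.** Let $y'$ be a finite quantization of $y$. Replacing $y$ by $y'$ lowers $I(w;D_n)$ by at most
$$nI(z;y|y')=n[I(z;y)-I(z;y')].$$
By (W) and weak convergence, the bracket converges to its value for Gaussian $z$. That value also bounds the change in $\iota$, and it tends to zero as the quantization is refined. So we may take $\mathcal Y$ finite.

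**Irregular channels.** Suppose two models are coupled so that each label differs with probability at most $p\le1/2$. Let $h_2$ be the binary entropy. By Fano's inequality, any conditional entropy of the $n$ labels changes by at most $n[h_2(p)+p\log|\mathcal Y|]$. The mutual information changes by at most twice this amount. The same argument applies to $\iota$.

Choose a regular channel whose total variation distance from $P_{\rm out}(\cdot|z)$, averaged over Gaussian $z$, is less than $p$. By almost everywhere continuity, the same holds for $z=x\cdot w$ when $d$ is large. So we may take the channel regular.

**Unbounded teachers.** Suppose $\mathbb E|w-w'|^2\le\delta^2d$. For a regular channel, the two sets of labels can be coupled with $p=O(\delta)$. By (W), $\mathcal I(nS_J)$ changes by $O(\delta d)$, uniformly over $J\le J_{\max}$.

In case (a), obtain $w'$ by truncating and restandardizing the entries. A bounded iid vector satisfies (b), by concentration in the Hamming metric. In case (b), let $w'$ be the projection of $w$ onto the ball of radius $2\sqrt{Kd}$. Concentration and the fourth-moment bound give $\mathbb E|w-w'|^2=o(d)$, and $w'$ still satisfies (b).

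After enlarging $K$, we therefore assume in Secs. II–IV that **the channel is regular, (H2b) holds, and $|w|^2\le Kd$.**

## II Concentration of the information density

Let $P_0$ be the prior and $\zeta=Y_B-Bw\sim\mathcal N(0,B)$. The information density
$$\mathfrak i(B)=-\log\int\prod_{\mu\le N}\frac{P_{\rm out}(y_\mu|x_\mu\cdot v)}{P_{\rm out}(y_\mu|x_\mu\cdot w)}\;e^{\zeta\cdot(v-w)-\frac12(v-w)^\top B(v-w)}\,P_0(dv)$$
has mean $F_N(B)$.

**Lemma II.1.** *Given $L,\delta>0$, there is $c>0$ such that, for all large $d$, all $N\le n$ and all $\|B\|\le L$,*
$$\mathbb P\big(|\mathfrak i(B)-F_N(B)|\ge\delta d\big)\le6e^{-cd}.$$
*Moreover, $|\mathfrak i(B)|=O(d+\sqrt d\,|\zeta|)$.*

*Proof.* The last bound follows from the boundedness of $\log P_{\rm out}$ and from $|v-w|\le2\sqrt{Kd}$. For the tail bound, we average over the three sources of randomness in turn.

Given $(w,\zeta)$, the samples are independent, and each changes $\mathfrak i$ by $O(1)$. McDiarmid's inequality applies.

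Next, $\mathbb E[\mathfrak i|w,\zeta]$ is $O(\sqrt d)$-Lipschitz in $\zeta$. Gaussian concentration applies.

Finally, compare $\mathbb E[\mathfrak i|w]$ at two points $w,w'$, using the same inputs and the same $\zeta$. We have $\mathbb E|x\cdot(w-w')|\le\sqrt{K/d}\,|w-w'|$. The labels can thus be coupled with $O(\sqrt d\,|w-w'|)$ expected disagreements, each costing $O(1)$. The explicit dependence on $w$, in the denominators and in the exponent, costs the same order. So $\mathbb E[\mathfrak i|w]$ is $O(\sqrt d)$-Lipschitz, and (H2b) applies. ∎

## III A central limit theorem for cavity fields

Fix $\varepsilon,L>0$. Call $(N,B)$ a *contact point* if $N\le n$, $\frac\varepsilon2I\preceq B\preceq LI$, and
$$F_N(B+H)\ge F_N(B)+\tfrac12\operatorname{Tr}(\bar CH)-L\|H\|_F^2\qquad\text{for all symmetric }H\succeq-\tfrac\varepsilon2I.\tag{6}$$
For a fresh input $x$, write $\omega=x\cdot m$, $V(x)=x^\top Cx$ and $\bar V(x)=x^\top\bar Cx$. Note that $\bar V\le K^3$.

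**Proposition III.1.** *Along any sequence of contact points, for every $t\in\mathbb R$,*
$$\mathbb E\big|\langle e^{it\,x\cdot v}\rangle-e^{it\omega-t^2\bar V(x)/2}\big|\to0,\tag{7}$$
*and*
$$F_{N+1}(B)-F_N(B)=\mathbb E\,\iota(\bar V(x))+o(1).\tag{8}$$

*Proof.*

**Step 1: consequences of (6).** Taking $H=hI$ and letting $h\to0$ gives
$$\mathbb E\|C\|_F^2\le4Ld.\tag{9}$$
For $0\le h\le\varepsilon/4$, let $M(h)$ be the value of $\operatorname{Tr}\bar C$ at $B-hI$. Applying concavity twice gives
$$F_N(B-2hI)-F_N(B)\le-\tfrac h2\big(M(h)+M(0)\big).$$
By (6), the left side is at least $-hM(0)-4Lh^2d$. Hence
$$M(h)-M(0)\le8Lhd.\tag{10}$$

**Step 2: the field is Gaussian with variance $V(x)$.** We show that the posterior mean of $x\cdot v$ is nearly affine in the component of $Y=Y_B$ along $x$.

Regard $m=m(Y)$ as a function on $\mathbb R^d$, suppressing $D_N$. Let $A=I-hB^{-1}$, so that $I/2\preceq A\preceq I$. With $g\sim\mathcal N(0,I)$ independent of everything else, set
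$$Y^-=AY+(hA)^{1/2}g.$$
Given $w$, this vector has mean $(B-hI)w$ and covariance $B-hI$. So it is a copy of $Y_{B-hI}$ obtained by degrading $Y$. Let $m^-$ be the corresponding posterior mean map, and define
$$\tilde m(Y)=\mathbb E_g\,m^-\big(AY+(hA)^{1/2}g\big).$$
By Jensen's inequality and (10),
$$\mathbb E|m(Y)-\tilde m(Y)|^2\le\mathbb E|m(Y)-m^-(Y^-)|^2=M(h)-M(0)\le8Lhd.$$

For a bounded scalar function $f$, we have $\nabla_a^2\,\mathbb Ef(a+g)=\mathbb E[f(a+g)(gg^\top-I)]$. By Bessel's inequality, the squared Frobenius norm of this matrix is at most $2\mathbb Ef(a+g)^2$. Apply this to each coordinate of $m^-$ and sum. Since $|m^-|^2\le Kd$ and $\|(hA)^{-1/2}A\|\le h^{-1/2}$, the third-order tensor $\nabla^2\tilde m$ satisfies
$$\|\nabla^2\tilde m(Y)\|_F^2\le2Kd/h^2\qquad\text{for every }Y.$$

For any third-order tensor $T$, let $s(x)$ be the sign of $T(x,x,x)$. Then
$$\mathbb E_x|T(x,x,x)|\le\|T\|_F\,\big\|\mathbb E[s(x)x^{\otimes3}]\big\|_F\le\|T\|_F\,\big(\mathbb E|x\cdot x'|^3\big)^{1/2}.$$
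Also, $\mathbb E(x\cdot x')^2=\operatorname{Tr}\Sigma^2\le K^2/d$. By Cauchy–Schwarz, $d\,\mathbb E|x\cdot x'|^3\le K\sqrt{\Delta_d}$. Therefore the quantity
$$\Psi(Y,x)=|x\cdot(m-\tilde m)(Y)|+|\nabla^2\tilde m(Y)(x,x,x)|$$
satisfies
$$\mathbb E\Psi\le\sqrt{8KLh}+\sqrt2\,K\Delta_d^{1/4}/h.$$
Letting $h=h_d\to0$ slowly enough gives $\mathbb E\Psi\to0$.

Next we shift $Y$ along $x$. Replacing $Y$ by $Y+ux$ amounts to replacing $\xi$ by $\xi+ua$, where $a=B^{-1/2}x$ and $|a|^2\le2K^2/\varepsilon$. For $|u|\le1$, a Gaussian change of measure gives
$$\mathbb E\big[\mathbf 1_{|a\cdot\xi|\le R}\,\Psi(Y+ux,x)\big]\le e^{R+K^2/\varepsilon}\,\mathbb E\Psi(Y,x).$$
Since $a\cdot\xi$ is tight, $\varrho=\int_{-1}^1\Psi(Y+ux,x)\,du$ tends to zero in probability.

Let $\Lambda(u)=\log\langle e^{u\,x\cdot v}\rangle$. The posterior depends on $Y$ through the factor $e^{Y\cdot v}$, so $\Lambda'(u)=x\cdot m(Y+ux)$. Compare this with $x\cdot\tilde m(Y+ux)$, expand the latter to first order, and integrate. For some random $b_1,b_2$ we obtain
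$$\sup_{|u|\le1}|\Lambda(u)-b_1u-b_2u^2/2|\le2\varrho.\tag{11}$$

Now consider any deterministic sequence of laws, of variables $Z$, that have bounded variances and satisfy (11) with $\varrho\to0$. Convexity of $\Lambda$ gives $b_2\ge-o(1)$. Put $\beta=\max(1,b_2)$ and pass to a subsequence on which $b_2/\beta\to b\in[0,1]$. The Laplace transform of $(Z-b_1)/\sqrt\beta$ converges on $[-1,1]$ to $e^{bu^2/2}$. This variable thus converges to $\mathcal N(0,b)$, with all moments. Bounded variance forces $\beta$ to be bounded. So the characteristic function of $Z$ is asymptotic to that of the Gaussian with the same mean and variance.

Since $V(x)$ is tight, we conclude that (7) holds with $V(x)$ in place of $\bar V(x)$.

**Step 3: $V(x)$ concentrates around $\bar V(x)$.** We first show that, up to a small error, the function $V$ has only $e^{o(d)}$ possible shapes.

Consider the quadratic form $\|G\|_P^2=\mathbb E_x(x^\top Gx)^2$ on symmetric matrices with the Frobenius inner product. Its eigenvalues satisfy
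$$\lambda_j\le K^3/d,\qquad \sum_j\lambda_j^2=\mathbb E(x\cdot x')^4=\Delta_d/d.$$
Fix $R,\delta>0$. Only $o(d)$ eigenvalues exceed $\delta^2/(4R^2d)$. On the ball $\|G\|_F\le R\sqrt d$, the other eigenspaces contribute at most $\delta/2$ to $\|G\|_P$. The ball has $\|\cdot\|_P$-radius $O(1)$. A volume bound in the top eigenspaces thus gives a $\delta$-net $(G_q)$ for $\|\cdot\|_P$ of size $e^{o(d)}$.

Put $\phi_q(x)=\mathbf 1\{x^\top G_qx<\bar V(x)\}$, and add an index $0$ with $\phi_0=0$. Let $Q=Q(D_N,Y)$ be the index of a net point closest to $C$ if $\|C\|_F\le R\sqrt d$. Otherwise let $Q=0$. For $q\ne0$ we have, pointwise,
$$(\bar V-V)_+\le\phi_q(\bar V-V)+|V-x^\top G_qx|.$$
Together with (9), this gives
$$\mathbb E(\bar V-V)_+\le\mathbb E[\phi_Q(\bar V-V)]+\delta+4LK^3/R^2.\tag{12}$$

Fix a new $h\in(0,1)$ and let $H_q=hd\,S_{\phi_q}$, so that $0\preceq H_q\preceq hKI$. Consider the extra observation $H_qw+H_q^{1/2}\xi'$, with one fresh standard Gaussian $\xi'$ for all $q$. Its conditional information density is
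$$j_q=\mathfrak i(B+H_q)-\mathfrak i(B),$$
where the first term uses $\zeta=B^{1/2}\xi+H_q^{1/2}\xi'$. By (6),
$$\mathbb Ej_q\ge\tfrac{hd}2\,\mathbb E_x[\phi_q\bar V]-LK^2h^2d.$$
Given $(D_N,Y)$, the mean of $j_q$ is the mutual information of a Gaussian channel whose input has covariance $C$. Hence
$$\mathbb E[j_q\mid D_N,Y]\le\tfrac12\operatorname{Tr}(H_qC)=\tfrac{hd}2\,\mathbb E_x[\phi_qV].$$

By Lemma II.1 and a union bound, $d^{-1}\max_q|j_q-\mathbb Ej_q|\to0$ in probability. This variable is bounded in $L^2$, so it also tends to zero in $L^1$. We may therefore compare the last two bounds at the random index $Q$, which gives
$$\mathbb E[\phi_Q(\bar V-V)]\le2LK^2h+o(1).$$
Insert this in (12). Let $d\to\infty$, and then $h,\delta\to0$ and $R\to\infty$. Since $\mathbb E[V|x]=\bar V$, we get
$$\mathbb E|V-\bar V|=2\,\mathbb E(\bar V-V)_+\to0.$$
This proves (7).

**Step 4: the law of $\omega$.** Average the difference in (7) over $(D_N,Y)$ at fixed $x$. Its first term becomes $\mathbb E_we^{it\,x\cdot w}$. By (H2b) and $\bar V\le K^3$,
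$$\mathbb E_x\big|\mathbb E[e^{it\omega}|x]-e^{-t^2(1-\bar V(x))/2}\big|\to0.$$
In particular, $(\bar V-1)_+\to0$ in probability.

All the laws involved have second moments bounded on average. Closeness of characteristic functions therefore implies closeness in bounded-Lipschitz distance, in probability. So the posterior law of $x\cdot v$ is close to $\mathcal N(\omega,\bar V)$, and the law of $\omega$ given $x$ is close to $\mathcal N(0,(1-\bar V)_+)$.

Writing $\mathsf H$ for entropy on $\mathcal Y$,
$$F_{N+1}(B)-F_N(B)=\mathbb E\,\mathsf H\big(\langle P_{\rm out}(\cdot|x\cdot v)\rangle\big)-\mathbb E\,\mathsf H\big(P_{\rm out}(\cdot|x\cdot w)\big).$$
The functions $P_{\rm out}(y|\cdot)$ and $\omega\mapsto\mathsf H(\mathcal Z(\cdot,\omega,V))$ are bounded and Lipschitz, uniformly in $V$. This gives (8). ∎

## IV Proof of Theorem 2.1

We exchange Gaussian measurements for samples, one at a time. Fix $\varepsilon>0$. For $0\le N\le n$, define
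$$\Gamma_N=\inf_{0\le J\le J_{\max},\;U\succeq0}\Big\{F_N\big(U+(n-N)S_J\big)+(n-N)\,\mathbb E\,\iota^*(J)+\frac K{2\varepsilon}\|U-\varepsilon I\|_F^2\Big\}.$$
We have $F_N(B)\le F_N(B+U)$ and $F_N(B+\varepsilon I)\le F_N(B)+K\varepsilon d/2$. So, up to errors of at most $K\varepsilon d/2$, $\Gamma_n$ equals $I(w;D_n)$ and $\Gamma_0$ equals the infimum in (1). It suffices to show that $\Gamma_{N+1}-\Gamma_N=o(1)$ uniformly in $N$.

For each $N$, choose $(J,U)$ within $1/d$ of the infimum, with $U$ exactly optimal given $J$. Put $B=U+(n-N)S_J$.

**Optimality in $U$.** Differentiating in positive semidefinite directions gives $\bar C/2+(K/\varepsilon)(U-\varepsilon I)\succeq0$. Since $\bar C\preceq KI$, it follows that $U\succeq\frac\varepsilon2I$. Thus $U$ is an interior point, and
$$(K/\varepsilon)(U-\varepsilon I)=-\bar C/2.\tag{13}$$
In particular $U\preceq\varepsilon I$, so $\|B\|=O(1)$. Comparing $U$ with $U+H$ and using (13) gives (6) for any $L\ge K/(2\varepsilon)$. So $(N,B)$ is a contact point, with $L$ independent of $N$ and $d$. Proposition III.1 holds along every sequence of such points, so (8) holds uniformly in $N$.

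**Optimality in $J$.** We claim that
$$0\le\mathbb E\big[J\bar V/2+\iota^*(J)\big]-\mathbb E\,\iota(\bar V)\le1/d.\tag{14}$$
The lower bound is (5). For the upper bound, let $J'(x)$ attain (5) at $\bar V(x)$. By concavity of $F_N$, replacing $J$ by $J'$ lowers the objective by at least $n-N$ times the middle expression in (14). This proves the claim for $N<n$. For $N=n$ the objective does not involve $J$, and we take $J=J'$.

**One step.** Test $\Gamma_{N\pm1}$ with the pair $(J,U\pm S_J)$, which leaves $B$ unchanged. This pair is feasible for large $d$, because $\|S_J\|=O(1/d)$. We also have $\|S_J\|_F^2=O(1/d)$. By (13), the penalty changes by $\mp\frac12\mathbb E[J\bar V]+O(1/d)$. Using (14),
$$\Gamma_{N\pm1}-\Gamma_N\le F_{N\pm1}(B)-F_N(B)\mp\mathbb E\,\iota(\bar V)+O(1/d).$$

With the upper sign, (8) gives $\Gamma_{N+1}-\Gamma_N\le o(1)$ for $N<n$.

With the lower sign, diminishing returns gives $F_N(B)-F_{N-1}(B)\ge F_{N+1}(B)-F_N(B)$. Then (8) gives $\Gamma_{N-1}-\Gamma_N\le o(1)$ for $N\ge1$.

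Hence $\Gamma_n-\Gamma_0=o(d)$. Letting $\varepsilon\to0$ completes the proof. ∎

## V Explicit formulas

*Proof of Corollary 2.2(i).* For a Gaussian teacher,
$$\mathcal I(B)=\tfrac12\log\det(I+B)=\min_{0\prec C\preceq I}\tfrac12\{\operatorname{Tr}C-d-\log\det C+\operatorname{Tr}(BC)\}.$$
Insert this in (1) and exchange the two infima. Then minimize over $J$ pointwise using (5). By monotone convergence, restricting to bounded $J$ costs nothing. ∎

*Proof of Corollary 2.2(ii).* Given $J$, let $\bar C/2$ be the gradient of $\mathcal I$ at $nS_J$, and let $\bar V(x)=x^\top\bar Cx$. For a constant $J'$, concavity gives
$$\mathcal I(nJ'\Sigma)+n\iota^*(J')\le\mathcal I(nS_J)-\tfrac n2\mathbb E[J\bar V]+n\big[J'\,\mathbb E\bar V/2+\iota^*(J')\big].$$
The infimum of the last bracket over $J'$ is $\iota(\mathbb E\bar V)$. Since $\|\bar C\|\le K$, the hypothesis makes this $\mathbb E\,\iota(\bar V)+o(1)$, uniformly in $J$. By (5), the resulting bound is at most the objective at $J$, plus $o(d)$. ∎

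*Proof of sufficiency in Theorem 2.3.* We first prove an inequality in the spirit of [19]:
$$\mathcal I(B)\ge\operatorname{Tr}i_0(B).$$
Follow the path $B_t=\min(B,t)$, defined spectrally. Its derivative is the projector $\Pi_t$ onto the eigenspaces of $B$ with eigenvalue above $t$. Since $B_t\preceq tI$, we have $\bar C(B_t)\succeq\bar C(tI)=2i_0'(t)I$. Hence
$$\mathcal I(B)=\tfrac12\int_0^\infty\operatorname{Tr}\big(\Pi_t\bar C(B_t)\big)\,dt\ge\int_0^\infty i_0'(t)\operatorname{Tr}\Pi_t\,dt=\operatorname{Tr}i_0(B).$$

Now take $B=nS_J$ and $r(x)=nJ(x)/d$. If $u$ is a unit eigenvector of $B$, its eigenvalue is $\mathbb E[d(x\cdot u)^2r(x)]$. The weight $d(x\cdot u)^2$ has mean one. Apply Jensen's inequality to the concave function $i_0$, and sum over an eigenbasis using $|x|=1$. This gives
$$\mathcal I(nS_J)\ge d\,\mathbb E\,i_0(r(x)),$$
with equality for constant $J$.

The infimum in (1) is therefore $\inf_{J\ge0}\{d\,i_0(nJ/d)+n\iota^*(J)\}$, taken over scalars. Substituting $i_0(r)=\min_{V\in[0,1]}\{\kappa(V)+rV/2\}$ and using (5) gives (3). ∎

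## VI Generalization errors

*Proof of Theorem 3.1.* As in [4], we differentiate with respect to a small batch of degraded labels. Let $y'\in\{0,1\}$ be obtained from $y$ through a fixed random map, and let $\tilde\iota$ be the function $\iota$ of the channel $z\to y'$. Put
$$\gamma=I(w;y|x,D_n),\qquad\tilde\gamma=I(w;y'|x,D_n).$$

Let $I(a,b)$ be the information carried by $a$ original samples and $b$ degraded ones. Formula (2) or (3) applies to $I(a,b)$, with $n\iota$ replaced by $a\iota+b\tilde\iota$. To see this, use the channel that degrades each label at random and reports whether it did. The random counts deviate by $O(\sqrt d)$, and each sample carries $O(1)$ information.

Let $k=\lfloor\delta d\rfloor$. Diminishing returns gives
$$k\gamma\le I(n,0)-I(n-k,0),$$
$$k\tilde\gamma\ge I(n,k)-I(n,0),$$
$$k(\gamma-\tilde\gamma)\ge I(n+k,0)-I(n,k).$$
The objectives of these variational problems differ by $O(\delta d)$, so their minimizers are $O(\delta d)$-optimal for the original problem. Let $d\to\infty$ and then $\delta\to0$. By the uniqueness hypothesis, the variances associated with these minimizers converge in law to $V$. Evaluating each objective at the other's minimizer then gives
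$$\limsup\gamma\le\mathbb E\,\iota(V),\qquad\liminf\tilde\gamma\ge\mathbb E\,\tilde\iota(V),\qquad\liminf(\gamma-\tilde\gamma)\ge\mathbb E\,\iota(V)-\mathbb E\,\tilde\iota(V).$$
Hence $\tilde\gamma\to\mathbb E\,\tilde\iota(V)$.

Now take $\mathbb P(y'=1|y)=\frac13+tu_y$, with $u\in\mathbb R^{\mathcal Y}$ and $t$ small. The conditional entropy of $y'$ given $z$ converges to its Gaussian value. Writing $p=\mathcal Z(\cdot,\sqrt{1-V}g,V)$, we obtain
$$\mathbb E\,h_2(\tfrac13+t\,u\cdot\hat p)\to\mathbb E\,h_2(\tfrac13+t\,u\cdot p).$$
No derivative of $h_2$ vanishes at $1/3$. Expanding in $t$ shows that, under any subsequential limit law of $\hat p$, the variable $u\cdot\hat p$ has the same moments as $u\cdot p$. As $u$ varies, these moments determine a law on the simplex. ∎

*Proof of Corollary 3.2.* Let $\Phi$ be the standard normal distribution function, and set $f(t)=\Phi'(t)^2/[\Phi(t)\Phi(-t)]$. By (4),
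$$2V\iota'(V)=\mathbb Ef\big(g\sqrt{(1-V)/V}\big).$$
The function $\lambda=\Phi'/\Phi$ satisfies $\lambda'>-1$, because $1+\lambda'$ is the variance of a truncated Gaussian. So $(\log f)'(t)=\lambda(-t)-\lambda(t)-2t<0$ for $t>0$. Thus $V\iota'(V)$ is increasing, and $\iota$ is a convex increasing function of $\log V$ on $(0,1]$.

We now use a standard geodesic convexity argument [20]. Write two feasible matrices as $C_0=RR^\top$ and $C_1=RT^2R^\top$, with $T$ diagonal and positive. Put $C_{1/2}=RTR^\top$. Then:

- $C_{1/2}\preceq(C_0+C_1)/2\preceq I$, so $C_{1/2}$ is feasible.
- $\log\det C_{1/2}$ is the average of $\log\det C_0$ and $\log\det C_1$.
- $x^\top C_{1/2}x$ is at most the geometric mean of $x^\top C_0x$ and $x^\top C_1x$.
- $\frac12(\operatorname{Tr}C_0+\operatorname{Tr}C_1)-\operatorname{Tr}C_{1/2}=\frac12\|R-RT\|_F^2$.

So the objective of (2) at $C_{1/2}$ lies below its average at $C_0$ and $C_1$ by at least $\frac14\|R-RT\|_F^2$. This proves uniqueness. If $C_0$ is the minimizer and $C_1$ is a near-minimizer, it also gives
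$$\mathbb E\big(\sqrt{x^\top C_0x}-\sqrt{x^\top C_1x}\big)^2\le(K/d)\,\|R-RT\|_F^2\to0.$$
Theorem 3.1 therefore applies along every subsequence on which $x^\top C_0x$ converges in law. Given $V$, the limiting error is $\mathbb P(\operatorname{sign}\omega\ne\operatorname{sign}z)=\frac1\pi\arccos\sqrt{1-V}$. ∎
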